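# A Short Proof of the Worst-Case Error Bound for Least Squares Identification with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Key Words**—Least squares estimation; worst-case identification; pseudorandom binary sequences; persistence of excitation.

**Abstract**—Akçay and Khargonekar bounded the worst-case parameter error of least squares for a stable ARX system of known order, driven by a pseudorandom binary input, with bounded noise and bounded past inputs. We give a short proof of their theorem, based on correlating the data with one test signal. Under their conditions on the experiment length and the noise bound $\epsilon$, the error is at most $4\epsilon/\sqrt\lambda$, where $\lambda$ is their excitation constant. This bound implies theirs.

## 1. Introduction

Least squares is usually analyzed under a stochastic model of the noise (Ljung, 1987). Akçay and Khargonekar (1993) assumed only that the noise is bounded. For a stable ARX system of known order and a pseudorandom binary input, they proved an explicit error bound and deduced robust convergence, a notion adapted from Helmicki *et al.* (1991). Their proof estimates each block of the sample correlation matrix, first without noise and then with it. It then identifies the limiting normal equations and perturbs their solution. Later worst-case studies of least squares include Akçay and Hjalmarsson (1994), for FIR systems, and Partington and Mäkilä (1995). We know of no other proof of the 1993 theorem with its explicit constants.

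Here we derive that theorem from one scalar inequality. The least squares error is at most the norm of the noise vector divided by the smallest singular value of the regressor matrix. Apart from noise, each linear combination of the regressors is a filtered copy of the input. We bound its norm from below by correlating it with the periodic input, passed through a truncation of the same filter.

Several ingredients are known. The reduction to a singular value is standard; see, for example, Coulson *et al.* (2022, Example 2.1). Treating a combination of regressors as a filtered input is classical in the theory of persistent excitation, and our test signal is an instrumental variable, used only in the analysis (Ljung, 1987). The comparison of the input with its periodic extension is taken from Akçay and Khargonekar (1993), although none of their lemmas is used. Singular value bounds can also be obtained by filtering the data with the characteristic polynomial (Green and Moore, 1986; Berberich *et al.*, 2022; Shakouri *et al.*, 2026). Those bounds involve other system constants, and are discussed in Section 3.2.

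**1.1. Notation.** The variable $z$ represents the unit delay. Thus $H(z)=\sum_k h_kz^k$ acts on a signal by $(Hu)(t)=\sum_k h_ku(t-k)$. We put $\|H\|_2=(\sum_k h_k^2)^{1/2}$. For vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are Euclidean. Given $\rho>1$, we write

$$r:=\rho^{-1},\qquad \tau:=(1-r)^{-1}.$$

## 2. The identification problem

Let $1\le m\le n$, and consider the ARX system

$$Ay=Bu+v,\qquad A(z)=1+\sum_{i=1}^n a_iz^i,\qquad B(z)=\sum_{i=1}^m b_iz^i. \tag{2.1}$$

We assume that $G:=B/A$ belongs to $\mathcal{RH}_\infty(n,m,\rho,M)$. This means that $G$ has order $n$, and that $G$ is analytic with $|G|\le M$ in the disk $|z|<\rho$, where $\rho>1$. In particular, $A$ and $B$ are coprime and $A$ has no zeros in that disk. The noise and the unknown past inputs satisfy

$$|v(t)|\le\epsilon\ \text{ for all }t,\qquad |u(t)|\le C_1\ \text{ for }t\le0, \tag{2.2}$$

and the output is $y=Gu+A^{-1}v$.

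With $\theta=(a_1,\dots,a_n,b_1,\dots,b_m)^T$ and

$$\varphi(t)=(-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-m))^T,$$

the model reads $y(t)=\theta^T\varphi(t)+v(t)$. Data are collected for $1\le t\le N+n$. For any signal $f$, put

$$[f]:=(f(n+1),\dots,f(n+N))^T,$$

and let $\Phi_N$ be the matrix with columns $\varphi(n+1),\dots,\varphi(n+N)$. The least squares estimate and its worst-case error are

$$\hat\theta_N:=(\Phi_N\Phi_N^T)^{-1}\Phi_N[y],\qquad e_N(G,\epsilon):=\sup\|\hat\theta_N-\theta\|_2, \tag{2.3}$$

where the supremum is over the signals allowed by (2.2). An algorithm is *robustly convergent* if it does not use $\rho$ or $M$, and $e_N(G,\epsilon)\to0$ for each fixed $G$ as $\epsilon\to0$ and $N\to\infty$.

## 3. Pseudorandom inputs and the least squares error

**3.1. Galois sequences.** A primitive binary polynomial of degree $p$ generates a sequence $s_t\in\{-1,1\}$, $t\in\mathbf Z$, of period $N=2^p-1$. The only further property we need is its autocorrelation (Schroeder, 1986). When $t$ runs over any $N$ consecutive integers,

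$$\sum_t s_{t-k}\,s_{t-l}=\begin{cases}N,&k\equiv l \pmod N,\\-1,&\text{otherwise.}\end{cases} \tag{3.1}$$

For an amplitude $C_2>0$, the input is

$$u(t)=C_2s_t,\qquad 1\le t\le N+n. \tag{3.2}$$

**3.2. Main result—a bound proportional to the noise level.** For $x\in\mathbf R^{n+m}$, define

$$H_x(z):=\sum_{i=1}^m x_{n+i}z^i-G(z)\sum_{i=1}^n x_iz^i,\qquad \lambda:=C_2^2\min_{\|x\|_2=1}\|H_x\|_2^2. \tag{3.3}$$

By Parseval's identity, this is the constant $\lambda$ of Akçay and Khargonekar (1993). It is positive: if $H_x=0$ with $x\ne0$, then $G$ would be a ratio of polynomials of degree less than $n$. Set

$$K_1:=nC_2^2(2M+1)^2\tau^3,\qquad K_2:=3nC_2(M+1)\tau^n,$$

$$K_3:=(M+1)(1+r)^n+n^{-1/2},\qquad T:=8M^2C_1^2\tau^3/C_2^2 .$$

**Theorem 3.1.** *Let $G\in\mathcal{RH}_\infty(n,m,\rho,M)$, and let the input be (3.2). Suppose that $N\ge T$ and $\lambda>\delta:=K_1N^{-1}+K_2\epsilon$. Then $\Phi_N\Phi_N^T$ is invertible for all signals allowed by (2.2), and*

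$$e_N(G,\epsilon)\le\frac{4\epsilon}{\sqrt\lambda}. \tag{3.4}$$

*In particular,*

$$e_N(G,\epsilon)\le\frac{K_1K_3}{\lambda-\delta}\,\frac1N+\frac{K_2K_3}{\lambda-\delta}\,\epsilon, \tag{3.5}$$

*and least squares with these inputs is robustly convergent.*

The proof is in the Appendix. A few comments relate the statement to earlier work.

- Inequality (3.5) is the bound of Akçay and Khargonekar (1993, Theorem 3.1). Their additional assumptions $N\ge2nM$ and $\epsilon\le(M+1)C_2(1-r)^n$ are not needed. The right side of (3.4) is at most one third of the second term of (3.5), so the $1/N$ term can be dropped.

- Their estimate (A.45) has $(C_1+C_2)^2$ where our $K_1$ has $C_2^2$. Enlarging $K_1$ strengthens the hypothesis and weakens (3.5). The theorem therefore holds with either constant.

- Filtering the data by $A$, as in the characteristic polynomial method, removes the initial condition. It also discards $n$ samples of the period on which (3.1) holds. Bounding these samples term by term requires $N$ of order $n^2$, while $K_1$ is linear in $n$. The test signal lets us keep the whole period.

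## 4. Conclusions

We have proved the Akçay–Khargonekar theorem, with a smaller error bound, from one correlation estimate and the projection property of least squares. The proof needs no limiting normal equations, no matrix perturbation estimate and no bound on $\|\theta\|_2$. Like the original, it assumes a stable system of known order and does not address undermodeling.

## A. Appendix—Proofs

Dividing $u$, $y$ and $v$ by $C_2$ divides both $\lambda$ and $\delta$ by $C_2^2$. It leaves $\hat\theta_N$, $T$ and the right sides of (3.4) and (3.5) unchanged. We may therefore take $C_2=1$.

**Lemma A.1.** *Let $N\ge2n$, and let $H(z)=\sum_{k\ge1}h_kz^k$ have real coefficients with $\sum_{j\ge1}h_{n+j}^2\rho^{2j}\le M^2$. If $u$ satisfies (2.2) and (3.2) with $C_2=1$, then*

$$\sqrt{N+1}\,\|[Hu]\|_2\ \ge\ (N-n)\|H\|_2-\tfrac{\sqrt6}{4}(C_1+2)M\sqrt n\,\tau^3. \tag{A.1}$$

*Proof.* Put $\gamma=\|H\|_2$, which we may assume is positive. Let $\mathbf u_k=[u(\cdot-k)]$. Let $\mathbf s_l=[s_{\cdot-l}]$ for $1\le l\le N$, and $\mathbf s_l=0$ for $l>N$. Our test signal is $\zeta=\sum_l h_l\mathbf s_l$. By (3.1), $\|\zeta\|_2^2\le(N+1)\gamma^2$. Hence, with $E_{kl}:=\langle\mathbf u_k,\mathbf s_l\rangle-N\,\mathbf 1_{\{k=l\}}$,

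$$\sqrt{N+1}\,\gamma\,\|[Hu]\|_2\ \ge\ \langle[Hu],\zeta\rangle=N\gamma^2+\sum_{k,l\ge1}h_kh_lE_{kl}. \tag{A.2}$$

Writing $j=\max(k,l)-n$, we claim that

$$|E_{kl}|\le1\ \text{ if }j\le0,\qquad |E_{kl}|\le(C_1+2)j\ \text{ if }j\ge1.$$

Indeed, at most $j_+:=\max(j,0)$ entries of $\mathbf u_k$ are past inputs. If $k,l\le N$, the other entries agree with those of $\mathbf s_k$, so (3.1) gives $|E_{kl}|\le1+(C_1+1)j_+$. Otherwise $N\le2j$, and the trivial bound $|E_{kl}|\le N+C_1j$ suffices.

Now group the pairs $(k,l)$ by their larger index, and use $\sum_{l\le k}|h_l|\le\sqrt k\,\gamma$. This gives

$$\sum_{k,l\ge1}|h_kh_lE_{kl}|\le n\gamma^2+2(C_1+2)\gamma\sum_{j\ge1}j\sqrt{n+j}\,|h_{n+j}|.$$

By the Cauchy–Schwarz inequality and $j^2(n+j)\le nj(j+1)(j+2)$, the last sum is at most

$$M\Big(n\sum_{j\ge1}j(j+1)(j+2)r^{2j}\Big)^{1/2}=\frac{M\sqrt{6n}\;r}{(1-r^2)^2}\le\frac{M\sqrt{6n}\,\tau^3}{8}.$$

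The final step uses $(1+r)^2-8r(1-r)=(1-3r)^2\ge0$. Substitute in (A.2) and divide by $\gamma$. ∎

*Proof of Theorem 3.1.* Put $\mu=\sqrt\lambda$. Taking the coordinate vectors with indices $n+1$ and $1$ in (3.3) shows that $\mu\le\min(1,M)$. The hypotheses give

$$N\mu^2>n(2M+1)^2\tau^3,\qquad N\ge8M^2C_1^2\tau^3,\qquad \mu^2>3n(M+1)\tau^n\epsilon .$$

We use the first inequality with $2M+1\ge3\mu$, and again with $(2M+1)^2\ge8M$ and $\mu\le1$. We also multiply the first two, and use the third with $M+1\ge2\mu$. In that order, we obtain

$$n\le\frac N9,\qquad M\sqrt n\,\tau^3\le\frac{N\mu}{8},\qquad C_1M\sqrt n\,\tau^3\le\frac{N\mu}{\sqrt8},\qquad \sqrt n\,\tau^n\epsilon\le\frac\mu6. \tag{A.3}$$

Fix a unit vector $x\in\mathbf R^{n+m}$, and let $X(z)=\sum_{i=1}^nx_iz^i$. Since $y=Gu+A^{-1}v$,

$$\Phi_N^Tx=[H_xu]-[XA^{-1}v]. \tag{A.4}$$

Consider the first term. As $m\le n$, the coefficients $h_{n+j}$, $j\ge1$, of $H_x$ are those of $-GX$. The rational function $G$ satisfies $|G|\le M$ on $|z|=\rho$ by continuity. Parseval's identity on that circle gives

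$$\sum_{j\ge1}h_{n+j}^2\rho^{2(n+j)}\le M^2\sum_{i=1}^nx_i^2\rho^{2i}\le M^2\rho^{2n}.$$

Thus Lemma A.1 applies. With $\|H_x\|_2\ge\mu$ and (A.3), it yields

$$\sqrt{N+1}\,\|[H_xu]\|_2\ge N\mu\Big(1-\frac19-\frac{\sqrt6}4\Big(\frac1{\sqrt8}+\frac14\Big)\Big)\ge\frac{N\mu}2 .$$

Since $\sqrt{N+1}\le\frac65\sqrt N$, the first term in (A.4) has norm at least $\frac5{12}\mu\sqrt N$.

For the second term, write $A(z)=\prod_{i=1}^n(1-\alpha_iz)$ with $|\alpha_i|\le r$. Inverting each factor multiplies the supremum norm of a signal by at most $\tau$. Hence $|(XA^{-1}v)(t)|\le\sqrt n\,\tau^n\epsilon\le\mu/6$ for all $t$, and (A.4) gives

$$\|\Phi_N^Tx\|_2\ge\Big(\frac5{12}-\frac16\Big)\mu\sqrt N=\frac{\mu\sqrt N}4 .$$

This holds for every unit vector $x$, so $\Phi_N\Phi_N^T$ is invertible. By (2.3), $\Phi_N^T(\hat\theta_N-\theta)$ is the orthogonal projection of $[v]$ onto the range of $\Phi_N^T$. Therefore

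$$\frac{\mu\sqrt N}4\,\|\hat\theta_N-\theta\|_2\le\|[v]\|_2\le\epsilon\sqrt N,$$

which is (3.4).

Next, $K_2K_3\ge3(M+1)^2\ge12M\ge12\mu$. The second term of (3.5) is thus at least $12\epsilon/\mu$, and (3.5) follows.

Finally, $\lambda>0$ does not depend on $N$ or $\epsilon$. The hypotheses therefore hold for all large $N=2^p-1$ and all small $\epsilon$, and (3.4) gives $e_N(G,\epsilon)\to0$. The estimate (2.3) uses neither $\rho$ nor $M$, so least squares is robustly convergent. ∎
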